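# Certified Anonymization with Multi-Valued Distribution-Based Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who knows the distribution of sensitive values for each individual can learn more from an anonymized table than its publisher intended. Wong et al. gave a condition on a group of tuples meant to keep every linkage probability at most $1/r$. Their condition covers only values that occur once in the group, and we show that it is unsound when the adversary distinguishes three values.

We prove a condition that is sound for any number of values, any multiplicities and any priors. It rests on a new inequality for permanents, and its certificates can be checked in linear time. One consequence is the original formula with an effective group size in place of the actual size, and this version is sharp. For positive priors the condition is also close to necessary. If it cannot be met in a group with $k$ distinct values, changing at most $(k-1)^2$ published values produces a real breach.

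## 1 Introduction

Removing names does not make a table safe to release. When the medical records of Massachusetts state employees were distributed without names, Sweeney matched them against a voter list and singled out the governor [15]. Publishers therefore hide individuals in groups.

**Example 1 (Data Publishing).** A hospital reveals that Ann, Ben and Cora have, between them, one case each of Hepatitis, Diabetes and Asthma. It wants nobody to be linked to Hepatitis with probability above $1/2$. A reader with no other information obtains $1/3$ for each patient. □

| | Hepatitis | Diabetes | Asthma |
|---|---|---|---|
| Ann | 0.3 | 0.35 | 0.35 |
| Ben | 0.2 | 0.7 | 0.1 |
| Cora | 0.2 | 0.1 | 0.7 |

*Table 1: Priors known to the adversary*

**Example 2 (Background Knowledge).** Suppose the adversary knows Table 1. The assignments that give Hepatitis to Ann have total weight $0.3(0.7^2+0.1^2)=0.15$. Those that give it to Ben have weight $0.056$, as do those that give it to Cora. Ann is thus linked to Hepatitis with probability $0.15/0.262\approx0.573$. □

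The closest work is that of Wong, Fu, Wang, Xu, Pei and Yu [19]. Let a value $x$ occur once in a group of $N$ tuples, let the priors of $x$ range from $f_{\min}$ to $f_{\max}$, and put $\triangle=f_{\max}-f_{\min}$. Their main theorem asserts that every linkage probability to $x$ is at most $1/r$ if

$$\triangle\le\triangle_{\max}(N):=\frac{(N-r)f_{\max}}{f_{\max}(r-1)/(1-f_{\max})+N-1}.\tag{1}$$

This result has two limitations. It says nothing about repeated sensitive values. It is also false in the multi-valued model in which it is stated, although it is correct when the adversary distinguishes only "$x$" from "not $x$", as in [20]. Example 2 has $r=2$ and $\triangle=0.1<0.1235\approx\triangle_{\max}(3)$, yet privacy is breached. The proof in [19] sums over the values of one tuple while treating the weight of the remaining tuples as a constant.

Checking (1) for every value, as their algorithm ART does, is not enough either. Take the priors $(0.1,0.06,0.06)$, $(0.06,0.1,0.1)$ and $(0.06,0.1,0.1)$, with the remaining mass on an absent value. All three values pass for $r=2$, but the first tuple has the first value with probability $25/43$.

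The standard remedy is to bound the likelihood ratio of swapping two individuals' values. This is sound, but it can overestimate the risk by an unbounded factor. Our method gives each value a *price* and reweights all priors by the prices. We show that if no value other than $x$ is in excess demand after reweighting, the reweighted prior of $x$ is an upper bound on the linkage probability.

We make three contributions. First, we prove this bound for all groups and all priors (Theorem 1). Second, we deduce a correct and sharp extension of (1) (Corollary 1). Third, we give an iteration for the best prices and prove two converses that limit the loss (Theorems 2 and 3).

## 2 Problem Definition

We use the model of [19]. A table is partitioned into anonymized groups, or *A-groups*. For each group, the adversary sees its members and the multiset of their values in the sensitive attribute. From the quasi-identifier of a tuple $v$, the adversary also obtains a prior probability $f_{vy}\ge0$ that $v$ has value $y$. Tuples are independent under the prior, and the adversary draws no inference from the choice of partition.

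**Definition 1 ($r$-robustness [19]).** Let $r>1$. A published table is *$r$-robust* if the posterior probability $p(t:x)$ is at most $1/r$ for every tuple $t$ and every sensitive value $x$.

We seek a condition that is easy to check, always implies $p(t:x)\le1/r$, and rejects few safe groups.

## 3 Probability Formulation

Consider an A-group $L$ with the notation of Table 2.

| Symbol | Meaning |
|---|---|
| $N$ | number of tuples in $L$, with $n=N-1$ |
| $Y$ | set of distinct values in $L$, of size $k\ge2$ |
| $m_y$ | number of occurrences of $y$ in $L$ |
| $t,\ x$ | the tuple and the value under attack |
| $f_{vy}$ | prior probability that $v$ has value $y$ |

*Table 2: Notations*

**Definition 2 (Possible World).** A possible world is a map $w:L\to Y$ that uses each $y$ exactly $m_y$ times. Its weight is $\prod_v f_{v,w(v)}$.

We assume that some world has positive weight. Then $p(t:x)$ is the fraction of the total weight carried by the worlds with $w(t)=x$. Multiplying all priors of one tuple by a positive constant does not change it.

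Let $A$ be the $n\times N$ matrix with a row for each $v\ne t$, with $m_y$ columns for each $y$, and with entries $f_{vy}$. Let $Z_y$ be the permanent of $A$ after one column of $y$ is deleted. For a vector $\xi=(\xi_y)_{y\in Y}$, write

$$S_v(\xi)=\sum_{z\in Y}m_zf_{vz}\xi_z,\qquad \pi_{vy}(\xi)=\frac{m_yf_{vy}\xi_y}{S_v(\xi)}.$$

We call $\pi_{vy}$ the *share* that $v$ gives to $y$. Every world corresponds to $\prod_y m_y!$ bijections between tuples and columns. Grouping these by the column of $t$ gives

$$p(t:x)=\pi_{tx}(Z).\tag{2}$$

**Example 3.** For $t=$ Ann in Table 1 we have $Z=(0.5,0.16,0.16)$, and (2) gives $0.15/0.262$ again. □

## 4 Algorithm for Data Publishing

Computing permanents is #P-hard [16], so we bound (2) without evaluating $Z$. Section 4.1 states the bound, Section 4.2 optimizes it, and Section 4.3 measures its accuracy.

### 4.1 Theoretical Property

**Definition 3 (Load and Admissible Prices).** A *price vector* is a vector $\xi$ with positive entries. The *load* of a value $y$ is

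$$\Phi_y(\xi)=\sum_{v\ne t}\frac{f_{vy}\xi_y}{S_v(\xi)-f_{vy}\xi_y}=\sum_{v\ne t}\frac{\pi_{vy}(\xi)}{m_y-\pi_{vy}(\xi)}.$$

For $y\ne x$, the *swap price* $\sigma_y$ is the mean of the $m_y$ smallest ratios $f_{vx}/f_{vy}$ over $v\ne t$. Any fraction with denominator zero is read as $+\infty$. The vector $\xi$ is *admissible* for $(t,x)$ if each $y\ne x$ satisfies

$$\Phi_y(\xi)\le1\qquad\text{or}\qquad \xi_y\le\sigma_y\xi_x.\tag{3}$$

**Theorem 1.** *For any A-group, any priors and any price vector $\xi$ admissible for $(t,x)$, we have $Z_y\xi_x\ge Z_x\xi_y$ for all $y\in Y$, and*

$$p(t:x)\le\pi_{tx}(\xi)=\frac{m_xf_{tx}\xi_x}{\sum_{y}m_yf_{ty}\xi_y}.$$

**Proof:** See the appendix. □

An admissible vector with $\pi_{tx}(\xi)\le1/r$ is therefore a certificate of privacy. Checking it takes $O(Nk)$ arithmetic operations. The second alternative in (3) expresses the standard swap argument, so the theorem contains that bound. The new part is the load condition.

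In the running example, the prices $(1,0.3,0.3)$ give Diabetes and Asthma the load $0.21/0.23+0.03/0.41<1$. The resulting bound is $0.3/0.51\approx0.588$, against the true value $0.573$.

One explicit choice of prices gives a statement in the form of (1).

**Definition 4 (Effective Group Size).** Rescale the priors of each tuple to sum to 1 over $Y$, and suppose that $0<f_{vx}<1$ for all $v$. Take $f_{\max}$, $f_{\min}$ and $\triangle$ from the rescaled priors. For $y\ne x$ let $g_{vy}=f_{vy}/(1-f_{vx})$. Define

$$\beta=\max_{y\ne x}\frac{\sum_{v\ne t}g_{vy}+\max_{v\ne t}g_{vy}}{m_y}-1,\qquad N_{\rm eff}=1+\frac1\beta.$$

**Corollary 1.**

*(a) We have $1<N_{\rm eff}\le N/m_x$, with equality on the right if $k=2$.*

*(b) If $\triangle\le\triangle_{\max}(N_{\rm eff})$, then $p(t:x)\le1/r$.*

*(c) For every rational $M>1$ and all $0<f_{\min}\le f_{\max}<1$, there are arbitrarily large groups with these extreme priors and $N_{\rm eff}=M$ in which the condition in (b) is also necessary.*

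**Proof:** See the appendix. □

For $k=2$ and $m_x=1$, this is exactly the theorem of [19]. In general, enlarging a group need not increase its effective size. The construction for (c) includes groups of every size with distinct values, $\triangle=0$ and $p(t:x)=1/2$.

### 4.2 Algorithm Priced-ART

In the rest of Section 4 all priors are positive. Let

$$\kappa=\max_{u,v\in L,\ y,z\in Y}\frac{f_{uy}f_{vz}}{f_{uz}f_{vy}}.$$

We keep the bottom-up merging of ART [19], which starts from single tuples, and replace its test.

- **Step 1 (Pricing).** For a group and a pair $(t,x)$, start from $\xi_x=1$ and $\xi_y=\sigma_y$. In each round, simultaneously replace $\xi_y$ by $\max\{\sigma_y,\ \xi_y/\Phi_y(\xi)\}$ for all $y\ne x$. Stop after any chosen number of rounds. The pair passes if $\pi_{tx}(\xi)\le1/r$.
- **Step 2 (Merging).** A group passes if every pair with a sensitive $x$ passes, under every prior being considered. A group with only one distinct value passes if that value is not sensitive. While some group fails and another group exists, merge the two. Publish if all groups pass.

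**Theorem 2.** *The vectors in Step 1 are admissible and converge monotonically to the coordinatewise largest admissible vector $\xi^*$ with $\xi^*_x=1$. With $U=\pi_{tx}(\xi^*)$, the bound after $i\ge1$ rounds is at most $U/(1-e^{-im_x/(\kappa N)})$. Every table published by Priced-ART is $r$-robust.*

**Proof:** See the appendix. □

### 4.3 Accuracy

The number $U$ is the best bound available from Theorem 1, and $p(t:x)\le U$. The next theorem gives the opposite direction.

**Theorem 3.**

*(a) If $k=2$ and $m_x=1$, then $U=p(t:x)$.*

*(b) Form $L'$ from $L$ by changing $\min\{m_y,k-1\}$ published copies of each $y\ne x$ into $x$, keeping the tuples and priors. The posterior $p'$ in $L'$ satisfies $U\le p'(t:x)$.*

*(c) Let $c=(\kappa-1)^2/(4\kappa)$. If $m_x(N-1)>c(1+c)$, then*

$$U\le p(t:x)\left(1+\frac{(\kappa-1)^2}{4}\cdot\frac{N+c}{m_x(N-1)-c(1+c)}\right).$$

**Proof:** See the appendix. □

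By (a), our condition is necessary and sufficient in the two-valued setting where (1) is only sufficient. Part (b) holds however dissimilar the priors are, and is informative when the multiplicities are large compared with $k$.

Part (c) also covers groups of distinct values. For large $N$ it bounds the relative error by about $(\kappa-1)^2/(4m_x)$. This is of second order in the dissimilarity of the priors and does not depend on $k$.

## 5 Numerical Study

We compare the bounds on a family with closed formulas. We have not run experiments on real data.

Take $N$ tuples and $N$ distinct values. Each tuple favors a different value, which it is $\lambda\ge1$ times as likely to have as any other. Let $x$ be the value favored by $t$. Scale the priors to $\lambda$ and $1$. Expanding the permanents in powers of $\lambda-1$ gives

$$Z_x=n!\sum_{j=0}^n\frac{(\lambda-1)^j}{j!},\qquad Z_y=(n-1)!\sum_{j=0}^n(n-j)\frac{(\lambda-1)^j}{j!},$$

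so that $p(t:x)=\lambda Z_x/(\lambda Z_x+nZ_y)\ge\lambda/(\lambda+n)$.

The swap prices are $1/\lambda$ and give the bound $\lambda^2/(\lambda^2+n)$. For the load condition, take $\xi_y=1$ and $\xi_x=1+b$, where $b\ge0$ solves $b(b+n)=\lambda(\lambda-1)$. Every $y\ne x$ then has load

$$\frac{\lambda}{b+n}+\frac{n-1}{b+n+\lambda-1}=1,$$

and Theorem 1 gives the bound $\lambda(1+b)/(\lambda(1+b)+n)$.

| $N$ | $\lambda$ | Exact | Theorem 1 | Swap bound |
|---|---|---|---|---|
| 21 | 2 | 0.0952 | 0.0991 | 0.1667 |
| 101 | 4 | 0.0396 | 0.0429 | 0.1379 |
| 101 | 11 | 0.1089 | 0.1868 | 0.5475 |
| 10001 | 100 | 0.0100 | 0.0195 | 0.5000 |

*Table 3: The linkage probability and two upper bounds*

For $\lambda=\sqrt n$, the swap bound stays at $1/2$. Here $b<1$, so our bound is below $2/\sqrt n$ and within a factor of 2 of the truth.

## 6 Related Work

Two lines of work are relevant. The first models the adversary. The $l$-diversity model [9] restricts the values in a group. Martin et al. [10] treat logical background knowledge, Li et al. [8] estimate individual priors and approximate the posterior, and Cao and Karras [2] limit the gain over the table-wide distribution. In the shuffle model, Su et al. [14] bound the success probability of re-identification averaged over outputs. Theorem 1 bounds the posterior for the particular group that is published.

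The second line approximates permanents. Randomized algorithms [6, 3] estimate (2) to any relative accuracy in polynomial time, with a small probability of failure. For unrestricted nonnegative matrices, the best deterministic polynomial-time factors we know of are $(1+\varepsilon)^N$ [5] and $\exp(O(N(\log\log N)^2/\log N))$ [7]. These are too coarse for our purpose.

More is known for restricted matrices. McCullagh's asymptotic formula [11] assumes bounded moments and a spectral gap. Yi's deterministic approximation scheme [21] assumes a dense support and nonzero entries in a fixed range. Where they apply, these methods can be more accurate than $U$, notably for $m_x=1$ and fixed $\kappa$. Neither set of hypotheses covers the case $\lambda=\sqrt n$ above. Theorem 1 has no error term and no such hypotheses.

Our tools have several precedents. Prices are the column factors of matrix scaling [13], and the terms of the load resemble belief propagation messages for permanents [18]. Bapat [1] applied Alexandrov's inequality to multinomial probabilities. Inequality (5) below is the permanental form of a classical consequence of the Alexandrov–Fenchel inequality [12, Section 7.4]. For two values, inequality (6) at the vector $Z$ is a form of Darroch's mean–mode theorem [4]. Examining an extreme ratio is the usual comparison argument for monotone homogeneous maps. We have not found Lemma 1 or the load condition in the literature.

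## 7 Conclusion

We replaced the deviation condition of [19] by a price condition that is valid for all priors and multiplicities. It yields a sharp closed-form test and has two converses. We do not claim that Priced-ART minimizes information loss. Choosing the best partition under the new condition is left for future work.

## 8 Appendix

Sums and maxima over tuples exclude $t$. We write

$$D_{vy}(\xi)=S_v(\xi)-f_{vy}\xi_y.$$

Since $m_y\ge1$, this is a linear form in $\xi$ with nonnegative coefficients. We use one outside result.

**Alexandrov's inequality** (see [17]). *Let $n\ge2$ and fix $n-2$ positive vectors in $\mathbb R^n$. Let $\langle u,q\rangle$ be the permanent of the matrix whose rows are these vectors, $u$ and $q$. Then $\langle u,q\rangle^2\ge\langle u,u\rangle\langle q,q\rangle$ for every positive $u$ and every real $q$.*

**Proof of Theorem 1:** We first show that the true vector $Z$ satisfies the reverse of both inequalities in (3).

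**Lemma 1.** *If $A$ is positive, then $\Phi_y(Z)\ge1$ for every $y\in Y$.*

**Proof of Lemma 1:** Let $a=(a_v)$ be one column of $y$. Let $B$ be the square matrix of the remaining columns, with rows $B_v$, so that $\operatorname{per}B=Z_y$. Let $P_i(u)$ be the permanent of $B$ with row $i$ replaced by $u$.

Delete the $j$th column of $B$ from $A$ and expand the permanent along $a$. The result is $\sum_i a_iP_i(e_j)$, where $e_j$ is the $j$th unit vector. It equals $Z_z$, where $z$ is the value of the deleted column. Multiplying by $B_{vj}$ and summing over $j$ gives

$$D_v:=D_{vy}(Z)=\sum_i a_iP_i(B_v).\tag{4}$$

Put $h_i=P_i(\mathbf 1)>0$, where $\mathbf 1$ is the all-ones vector. We claim that, for all rows $i$ and $v$,

$$h_v^2P_i(B_v)+h_i^2P_v(B_i)\le2h_ih_vZ_y.\tag{5}$$

For $i=v$ this is an equality. For $i\ne v$, use the symmetric bilinear form $\langle\cdot,\cdot\rangle$ defined by the other $n-2$ rows of $B$. Then

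$$\langle B_i,B_v\rangle=Z_y,\qquad\langle B_v,B_v\rangle=P_i(B_v),\qquad\langle B_i,B_i\rangle=P_v(B_i),$$

while $\langle\mathbf 1,B_v\rangle=h_i$ and $\langle\mathbf 1,B_i\rangle=h_v$. The vector $q=h_vB_v-h_iB_i$ therefore satisfies $\langle\mathbf 1,q\rangle=0$. As $\langle\mathbf 1,\mathbf 1\rangle>0$, Alexandrov's inequality gives $\langle q,q\rangle\le0$, which is (5).

Multiply (5) by $a_ia_v/2$ and sum over all $i$ and $v$. By (4) and then Cauchy–Schwarz,

$$\sum_v a_vh_v^2D_v\le Z_y\Big(\sum_v a_vh_v\Big)^2\le Z_y\Big(\sum_v\frac{a_v}{D_v}\Big)\Big(\sum_v a_vh_v^2D_v\Big).$$

Cancelling the positive sum leaves $1\le\sum_v a_vZ_y/D_v=\Phi_y(Z)$. □

**Lemma 2.** *If $A$ is positive and $y\ne x$, then $\sigma_y\le Z_y/Z_x\le\max_v f_{vx}/f_{vy}$. The first inequality is an equality if $m_y=n$.*

**Proof of Lemma 2:** Let $C_v$ be the permanent of $A$ after deleting row $v$, one column of $x$ and one column of $y$. Column expansions give $Z_x=\sum_v f_{vy}C_v$ and $Z_y=\sum_v f_{vx}C_v$. Hence

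$$\frac{Z_y}{Z_x}=\sum_v\theta_v\frac{f_{vx}}{f_{vy}},\qquad \theta_v=\frac{f_{vy}C_v}{Z_x},\qquad\sum_v\theta_v=1.$$

Expanding $Z_x$ along row $v$ shows that $Z_x\ge m_yf_{vy}C_v$, so $\theta_v\le1/m_y$. An average with such weights lies between the mean of the $m_y$ smallest terms and the largest term. If $m_y=n$, every weight must equal $1/n$. □

We return to the theorem. Suppose first that $A$ is positive and that each $y\ne x$ satisfies one of the inequalities (3) strictly. Admissibility is invariant under scaling $\xi$. Scale it so that $\xi\le Z$, with $\xi_y=Z_y$ for some $y$.

Assume that $y\ne x$. Since $D_{vy}(\xi)\le D_{vy}(Z)$, Lemma 1 gives $\Phi_y(\xi)\ge\Phi_y(Z)\ge1$. Lemma 2 gives $\xi_y=Z_y\ge\sigma_yZ_x\ge\sigma_y\xi_x$. Both strict inequalities fail, a contradiction. So $y=x$, and $Z_z\xi_x\ge Z_x\xi_z$ for every $z$.

In the general case, add $\varepsilon>0$ to $f_{vx}$ for every $v\ne t$. This is allowed because the argument above does not require normalized priors. For $y\ne x$, all denominators in $\Phi_y$ strictly increase, so a load that was at most 1 is now below 1. Every finite ratio $f_{vx}/f_{vy}$ strictly increases, so an inequality $\xi_y\le\sigma_y\xi_x$ that held before is now strict.

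Next add $\varepsilon'\in(0,\varepsilon)$ to every entry of $A$. As $\varepsilon'\to0$, the loads of the values $y\neq x$ and the ratios converge to their previous values. This includes the infinite ratios, whose numerators are at least $\varepsilon$. The strict inequalities thus persist for small $\varepsilon'$, and the first case applies. Permanents are continuous, so letting $\varepsilon\to0$ gives $Z_z\xi_x\ge Z_x\xi_z$ for the original priors.

Finally, if $Z_x=0$ then $p(t:x)=0$. Otherwise $S_t(Z)/Z_x\ge S_t(\xi)/\xi_x$, and (2) gives $p(t:x)\le\pi_{tx}(\xi)$. □

**Proof of Corollary 1:** (a) Since $\sum_{y\ne x}g_{vy}=1$ for each $v$,

$$(N-m_x)(1+\beta)\ge\sum_{y\ne x}\Big(\sum_v g_{vy}+\max_v g_{vy}\Big)\ge n+1=N.$$

Both steps are equalities if $k=2$. Thus $\beta\ge m_x/(N-m_x)>0$, which gives (a).

(b) Put

$$o=\frac{f_{\min}}{1-f_{\min}},\qquad \rho=\frac{f_{\max}}{(1-f_{\max})\,o}.$$

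For $M>1$, clearing denominators shows that $\triangle\le\triangle_{\max}(M)$ is equivalent to

$$(r-1)f_{\max}(1-f_{\min})\le(M-1)f_{\min}(1-f_{\max}).$$

For $M=N_{\rm eff}$, this says that $\beta\rho\le1/(r-1)$.

Choose $\xi_y=1/m_y$ for $y\ne x$ and $\xi_x=\beta/(m_xo)$. Then

$$S_v(\xi)=1-f_{vx}+\beta f_{vx}/o\ge(1-f_{vx})(1+\beta).$$

By the definition of $\beta$, each $y\ne x$ has

$$\Phi_y(\xi)\le\frac{\sum_v g_{vy}}{m_y(1+\beta)-\max_v g_{vy}}\le1.$$

Theorem 1 bounds the posterior odds $p(t:x)/(1-p(t:x))$ by $\beta f_{tx}/(o(1-f_{tx}))\le\beta\rho\le1/(r-1)$, as required.

(c) Write $M=1+d/(s+1)$ with integers $d\ge1$ and $s\ge0$. Besides $t$, take any number $\ell\ge1$ of blocks of $d+s$ tuples. Each block has $d$ values of its own, each published once, and $m_x=\ell s+1$.

A tuple in a block has prior $f_{\min}$ on $x$, prior $q=(1-f_{\min})/d$ on each value of its block, and prior zero elsewhere. Tuple $t$ has prior $f_{\max}$ on $x$, with the rest spread arbitrarily over $Y\setminus\{x\}$. Then $\beta=(s+1)/d$ and $N_{\rm eff}=M$.

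A block that receives all its $d$ values contributes the weight $\frac{(d+s)!}{s!}f_{\min}^sq^d$. If $t$ takes a specified one of these values, the block contributes $\frac{(d+s)!}{(s+1)!}f_{\min}^{s+1}q^{d-1}$, and the other blocks are unaffected. The posterior odds are therefore exactly

$$\frac{f_{\max}}{1-f_{\max}}\cdot\frac{(s+1)q}{f_{\min}}=\beta\rho.$$

So the condition is necessary. Taking $d=1$, $s=0$ and $\triangle=0$ gives the groups mentioned after the corollary. □

**Proof of Theorem 2:** Consider price vectors with $\xi_x=1$. One round is the map $R$ that fixes $\xi_x$ and sets

$$R(\xi)_y=\max\Big\{\sigma_y,\ \Big(\sum_v\frac{f_{vy}}{D_{vy}(\xi)}\Big)^{-1}\Big\}\qquad(y\ne x).$$

This map is continuous and monotone, and $\xi$ is admissible exactly when $\xi\le R(\xi)$. The starting vector $\xi^0$ is admissible. By induction, the iterates $\xi^i$ are nondecreasing and admissible. Theorem 1 bounds them by $Z/Z_x$, so they converge to a fixed point $\xi^*$. In particular, $\xi^*$ is admissible and $\Phi_y(\xi^*)\ge1$ for all $y\ne x$.

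Let $\eta$ be any admissible vector with $\eta_x=1$. Theorem 1 and Lemma 2 give $f_{vy}\eta_y\le\kappa f_{vx}$ for all $v$ and $y$. Hence $D_{vy}(\eta)\le\kappa Nf_{vx}$. Put $\gamma=m_x/(\kappa N)$. If $\xi\ge\theta\eta$ with $0\le\theta\le1$, then for $y\ne x$,

$$D_{vy}(\xi)\ge\theta D_{vy}(\eta)+(1-\theta)m_xf_{vx}\ge\theta'D_{vy}(\eta),$$

where $\theta'=\theta+(1-\theta)\gamma\le1$. It follows that $R(\xi)\ge\theta'R(\eta)\ge\theta'\eta$.

Starting from $\theta=0$, we obtain $\xi^i\ge(1-(1-\gamma)^i)\eta$. Letting $i\to\infty$ gives $\xi^*\ge\eta$, and taking $\eta=\xi^*$ gives the stated rate. Every pair that passes has an admissible certificate, so Theorem 1 shows that a published table is $r$-robust. □

**Proof of Theorem 3:** (a) The only other value $y$ has $m_y=n$. By Lemma 2, the starting vector already equals $Z/Z_x$.

(b) In a group with positive priors and at least two values, every share is less than 1. Also $\Phi_y\le\sum_v\pi_{vy}/(m_y-\max_v\pi_{vy})$. Hence, for any price vector,

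$$\Phi_y\ge1\quad\Longrightarrow\quad\sum_v\pi_{vy}>m_y-1.\tag{6}$$

Use primes for $L'$. If $Y'=\{x\}$, then $p'(t:x)=1$ and we are done. Otherwise write $\pi'=\pi'(Z')$ and $\pi=\pi(\xi^*)$. By Lemma 1, (6) applies to every value of $L'$ at $Z'$. The shares of the $n$ other tuples total $n$, so for $y\in Y'\setminus\{x\}$,

$$\sum_v\pi'_{vy}<n-\sum_{z\in Y'\setminus\{y\}}(m'_z-1)\le m'_y+k-2=m_y-1<\sum_v\pi_{vy}.\tag{7}$$

The last step is (6) for $L$ at $\xi^*$.

Choose $y\in Y'$ to maximize $m'_yZ'_y/(m_y\xi^*_y)$, and scale $Z'$ so that this maximum is 1. For every tuple $v$, including $t$, the shares $\pi'_{vy}$ and $\pi_{vy}$ now have equal numerators, and $S'_v(Z')\le S_v(\xi^*)$. So $\pi'_{vy}\ge\pi_{vy}$. By (7), this forces $y=x$. Thus $p'(t:x)=\pi'_{tx}\ge\pi_{tx}=U$.

(c) Write $\xi=\xi^*$, $m=m_x$ and $\Phi=\Phi_x(\xi)$. Scale $Z$ so that $Z_x=1$. Theorem 1 gives $Z\ge\xi$, and Lemma 1 then gives $\Phi\ge\Phi_x(Z)\ge1$.

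We first bound the error in terms of $\Phi$. Some $v\ne t$ satisfies $D_{vx}(Z)\le\Phi D_{vx}(\xi)$, since otherwise $\Phi_x(Z)<\Phi_x(\xi)/\Phi=1$. For this $v$,

$$S_v(Z-\xi)=D_{vx}(Z)-D_{vx}(\xi)\le(\Phi-1)S_v(\xi).$$

As $y$ varies, the ratios $f_{ty}/f_{vy}$ differ by a factor of at most $\kappa$. Because $Z-\xi\ge0$, it follows that $S_t(Z-\xi)\le\kappa(\Phi-1)S_t(\xi)$. Therefore

$$\frac{U}{p(t:x)}=\frac{S_t(Z)}{S_t(\xi)}\le1+\kappa(\Phi-1).\tag{8}$$

It remains to bound $\Phi$. Fix any $y$, and let $o_v$ be the $n$ terms of $\Phi_y=\Phi_y(\xi)$. By the definition of $\kappa$, they lie in an interval $[\alpha,\kappa\alpha]$. Summing $(o_v-\alpha)(\kappa\alpha-o_v)\ge0$ and maximizing over $\alpha$ gives Kantorovich's bound

$$\sum_v o_v^2\le(1+\kappa)\alpha\Phi_y-n\kappa\alpha^2\le\frac{(1+c)\Phi_y^2}{n}.$$

Since $\pi_{vy}=m_yo_v/(1+o_v)$, Cauchy–Schwarz yields

$$\sum_v\pi_{vy}\ge\frac{m_y\Phi_y^2}{\Phi_y+\sum_v o_v^2}\ge\frac{m_yn\Phi_y}{n+(1+c)\Phi_y}.$$

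The last expression increases with $\Phi_y$, and $\Phi_y\ge1$ for $y\ne x$. Summing over all $y$ and dividing by $n$, we get

$$1\ge\frac{N-m}{N+c}+\frac{m\Phi}{n+(1+c)\Phi}.$$

This rearranges to $\Phi\,(mn-c(1+c))\le n(m+c)$. By the hypothesis $mn>c(1+c)$,

$$\Phi-1\le\frac{c(N+c)}{mn-c(1+c)}.$$

Substituting into (8) and using $\kappa c=(\kappa-1)^2/4$ proves (c). □
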